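# Mean estimation for unequally sampled random fields: the best observed fields as projection spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the mean of a random field from $n$ realizations observed with noise at $N_1\ge\dots\ge N_n$ random points. The numbers $N_i$ are arbitrary and no regularity is required of the fields. The optimal rate then depends on the eigenvalues of the covariance. We determine it up to constants for polynomially decaying eigenvalues and unknown eigenfunctions, under a fourth-moment condition. Linear estimators, whatever their weights, can miss this rate by a power of $n$. It is attained by using the best observed fields to span the projection spaces. For Gaussian fields of rank $r$, the rate in probability is the classical one with the measurements of exactly $r$ fields, the best observed ones, removed from the count. A model selection procedure adapts to the eigenvalue decay and to the anisotropic smoothness of the mean without logarithmic loss.

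**MSC2020 subject classifications:** Primary 62G05, 62R10; secondary 62C20.

**Keywords:** Functional data. Minimax rates. Nonlinear estimation. Unbalanced design.

## 1 Introduction

This paper is about estimating the mean $g$ of a random field on $\mathcal T=[0,1]^d$ from $n$ independent realizations, the $i$-th of which is measured with noise at $N_i$ random points. We allow the $N_i$ to be very unequal, as when a few units are scanned at high resolution and many others are measured at a handful of locations.

When the $N_i$ are comparable, the optimal rate is $N^{-\gamma}+n^{-1}$, where $N=\sum_iN_i$ and $\gamma$ is the usual nonparametric exponent. This goes back to Cai and Yuan [4]; see also [10, 13]. Comte, Duval, Kassi and Patilea [5] assume no regularity of the fields and bound the risk of least squares by $N^{-\gamma}+\sum_iN_i^2/N^2$. This matches their lower bound if $\sum_iN_i^2/N^2\lesssim1/n$, but otherwise the two can be far apart. The usual remedy is to reweight the fields; see [17, 18, 8] and [5, Remark 6].

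These methods treat each realization as noise to be averaged out. Yet a well observed realization also reveals a direction in which the others vary. We therefore ask: *can the observed fields themselves serve as projection spaces, and what is the optimal rate if they do?*

Suppose that the covariance eigenvalues decay at least like $j^{-b}$, with unknown and arbitrarily rough eigenfunctions, and write $\gamma=2s/(2s+1)$. We prove that, for all $N_1\ge\dots\ge N_n$, the minimax risk is of order
$$
\sum_{j\ge1}\frac1{j^{1+2s}+\sum_i\min(N_i,j^b)}\;+\;\min_{1\le k\le n}\Big\{k^{-b}+(N_k+\dots+N_n)^{-\gamma}\Big\}. \tag{1}
$$
The first term is the rate when the covariance is known, and the second is the price of learning it. The best linear rate is the second term with $b$ replaced by $1$, so linear estimators gain nothing from the decay of the eigenvalues.

The closest result is due to Cai, Chakraborty and Vuursteen [3]. For $d=1$ and paths as smooth as the mean, they find the rate for unequal $N_i$ up to logarithmic factors. Without their privacy constraints, it corresponds to the first term of (1) with $b=1+2s$. Smooth paths are well approximated in a known wavelet basis, so there is no basis to learn. Our weights $\min(N_i,M)$ follow [18], and letting $M$ vary across subspaces follows [3]. Building a basis from complete records in order to fit incomplete ones is familiar from gappy Karhunen–Loève reconstruction [6] and matrix completion [16]. Lemma 1 below adapts the range-finder argument of [9]. To our knowledge, the rate (1), the gap between linear and nonlinear estimators, and the finite-rank rate are new.

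Section 2 defines the estimator and gives its risk and its optimality. Section 3 treats model selection, and Section 4 evaluates the rates on examples. Proofs are in Section 5, and the classical tools they use are stated in the Appendix.

### Notation and definitions

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $\mathbb L^2(\mathcal T)$, $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\preceq$ for the Loewner order. Constants in $\lesssim$ and $\asymp$ depend only on the parameters $d,\boldsymbol\alpha,K,\rho_0,\rho_1$ and $b$ or $r$ introduced below, never on $n$ or the $N_i$. Set
$$
\bar N_k=\sum_{i\ge k}N_i,\qquad \bar N_{n+1}=0,\qquad W(M)=\sum_{i=1}^n(N_i\wedge M).
$$

Let $(\varphi_{\boldsymbol k})_{\boldsymbol k\in\mathbb N_{>0}^d}$ be the tensorized trigonometric basis and $S_{\boldsymbol m}=\operatorname{span}\{\varphi_{\boldsymbol k}:\boldsymbol k\le\boldsymbol m\}$. For $\boldsymbol\alpha\in(0,\infty)^d$, define
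$$
\|g\|_{\boldsymbol\alpha}^2=\sum_{\boldsymbol k}\big(k_1^{2\alpha_1}+\dots+k_d^{2\alpha_d}\big)\langle g,\varphi_{\boldsymbol k}\rangle^2,\qquad \mathcal G(\boldsymbol\alpha)=\{g:\|g\|_{\boldsymbol\alpha}\le1,\ \|g\|_\infty\le1\}.
$$
Throughout, $s=(\sum_l1/\alpha_l)^{-1}$ and $\gamma=2s/(2s+1)$.

## 2 Unbalanced random design

### 2.1 Model and assumptions

For deterministic integers $N_1\ge\dots\ge N_n\ge1$, we observe the pairs $(Y_{i,j},T_{i,j})$, where
$$
Y_{i,j}=g(T_{i,j})+X_i(T_{i,j})+\sigma_\varepsilon(T_{i,j})\varepsilon_{i,j},\qquad 1\le j\le N_i,\quad1\le i\le n,
$$
and $\|g\|_\infty\le1$.

**Assumption 1.** *The fields, errors and design points are mutually independent, and:*

*(i) the $X_i$ are i.i.d. copies of a jointly measurable centered field $X$ with $\sup_t\mathbb EX^2(t)\le1$;*

*(ii) the $\varepsilon_{i,j}$ are i.i.d., centered, of variance one, and $\|\sigma_\varepsilon\|_\infty\le1$;*

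*(iii) the $T_{i,j}$ are i.i.d. with an unknown density $\rho$ such that $0<\rho_0\le\rho\le\rho_1$, where $\rho_0$ is known.*

This is the random design model of [5], with the bounds normalized to one. Let $(\lambda_j,\chi_j)$ be the eigenpairs of the covariance operator of $X$, with $\lambda_1\ge\lambda_2\ge\dots$. Fix $K\ge3$ and $b\ge1$.

**Assumption 2($b$).**

*(i) $\sum_{j\ge k}\lambda_j\le k^{1-b}$ for all $k\ge1$;*

*(ii) $\sup_t\mathbb EX^4(t)\le K$, and $\mathbb E\langle X,f\rangle^4\le K(\mathbb E\langle X,f\rangle^2)^2$ for all $f\in\mathbb L^2(\mathcal T)$.*

Gaussian fields satisfy (ii). Assumption 2 involves no regularity, since it is unchanged by measure-preserving rearrangements of $\mathcal T$. Let $\mathcal P$ be the set of specifications of $(X,\varepsilon,\sigma_\varepsilon,\rho)$ satisfying Assumption 1, and $\mathcal P_b$ the subset satisfying Assumption 2($b$). The sets $\mathcal P_b$ decrease as $b$ increases.

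### 2.2 Projection on the best observed fields

Let $S$ be a $D$-dimensional space of bounded functions, with orthonormal basis $\phi=(\phi_1,\dots,\phi_D)^\top$. We summarize each field by
$$
y_i=\frac1{N_i}\sum_{j=1}^{N_i}Y_{i,j}\phi(T_{i,j})\in\mathbb R^D.
$$
These vectors have mean $\mu=Ag$, where $Af=\int f\phi\rho$.

The fields of odd index provide weighted averages:
$$
\bar y(M)=\frac{\sum_{i\text{ odd}}(N_i\wedge M)\,y_i}{\sum_{i\text{ odd}}(N_i\wedge M)},\qquad M\ge1.
$$
The fields of even index provide subspaces. Let $P_q$ be the orthogonal projector onto $\operatorname{span}(y_2,y_4,\dots,y_{2q})$, and $P_0=0$. Let $k$ be the largest integer $1\le q\le D\wedge(n/2)$ such that
$$
N_{2q}>Dq^{b-1}, \tag{2}
$$
and $k=0$ if there is none. Then (2) holds for all $1\le q\le k$. Define
$$
\widehat\mu_{S,b}=\sum_{q=1}^k(P_q-P_{q-1})\,\bar y(q^b)+(I-P_k)\,\bar y\big(D(k+1)^{b-1}\big). \tag{3}
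$$
In the first directions, where the fields vary most, all fields receive nearly equal weights. In later directions less variation remains, and the weight moves to the well observed fields.

To return to functions, let $\widehat\Psi=N^{-1}\sum_{i,j}\phi(T_{i,j})\phi(T_{i,j})^\top$. Any estimator $\widehat\mu$ of $\mu$ gives
$$
\widehat g=\phi^\top\widehat\Psi^{-1}\widehat\mu\ \text{ on }\Lambda=\{\widehat\Psi\succeq\rho_0I/2\},\qquad\widehat g=0\ \text{ on }\Lambda^c. \tag{4}
$$
We write $\widehat g_{\boldsymbol m,b}$ when $S=S_{\boldsymbol m}$ and $\widehat\mu=\widehat\mu_{S,b}$.

### 2.3 Risk bound on a fixed space

**Proposition 1.** *Under Assumption 1, $\mathbb E|\bar y(D)-\mu|^2\lesssim D/W(D)$. If Assumption 2($b$) also holds, then*
$$
\mathbb E|\widehat\mu_{S,b}-\mu|^2\lesssim U(D,b):=\sum_{j=1}^k\frac1{W(j^b)}+\frac D{W(D(k+1)^{b-1})}.
$$
*The constant depends only on $K$, $\rho_1$ and an upper bound for $b$.*

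### 2.4 Rates and optimality

Define
$$
F_b=\sum_{j\ge1}\frac1{j^{1+2s}+W(j^b)},\qquad G_b=\min_{1\le k\le n}\big(k^{-b}+\bar N_k^{-\gamma}\big),\qquad R_b=F_b+G_b.
$$
Note that $(n+1)^{-1}\le F_b\lesssim1$ and $N^{-\gamma}\le G_b\le2$. For $\mathcal Q\subset\mathcal P$, let
$$
\mathcal R(\mathcal Q)=\inf_{\widehat g}\ \sup_{\mathcal G(\boldsymbol\alpha)\times\mathcal Q}\mathbb E\|\widehat g-g\|^2.
$$
Let $\mathcal R^{\rm lin}(\mathcal Q)$ be the same infimum over *linear* estimators $\sum_{i,j}a_{i,j}(\cdot)Y_{i,j}$, where the functions $a_{i,j}$ may depend arbitrarily on the design. This class contains weighted least squares, kernels and splines with tuning parameters independent of the responses.

**Theorem 1.** *For every $b\ge1$,*
$$
\mathcal R(\mathcal P)\asymp\mathcal R^{\rm lin}(\mathcal P)\asymp\mathcal R^{\rm lin}(\mathcal P_b)\asymp G_1.
$$
*The lower bound for $\mathcal R(\mathcal P)$ holds already for fields of rank one. The lower bound for linear estimators holds already for Gaussian fields of rank one.*

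Our main result is the following.

**Theorem 2.** *For every $b>1$,*
$$
\mathcal R(\mathcal P_b)\asymp F_b+G_b.
$$
*The lower bound holds already for Gaussian fields, standard Gaussian errors and uniform design. If the estimator is given the covariance of $X$ and the density $\rho$, the minimax risk over the same class is of order $F_b$.*

**Remark 1.** Neither part of Assumption 2 can be dropped. Without (ii), the rate is $G_1$ by Theorem 1. Without (i), it is again $G_1$, because our proof of the lower bound $G_b$ also applies to $b=1$.

### 2.5 Fields of finite rank

For finite rank, one can say exactly how many fields it costs to learn the eigenfunctions.

**Theorem 3.** *Let $r\ge1$, $n\ge2r+2$ and*
$$
R=n^{-1}+(N_{r+1}+\dots+N_n)^{-\gamma}.
$$
*Take suprema over $g\in\mathcal G(\boldsymbol\alpha)$ and over the elements of $\mathcal P$ for which $X$ is Gaussian of rank at most $r$. There is an estimator such that, for every $\delta>0$,*
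$$
\sup\mathbb P(\|\widehat g-g\|^2>C_\delta R)\le\delta.
$$
*Conversely, every estimator satisfies $\sup\mathbb P(\|\widehat g-g\|^2\ge cR)\ge c$. The positive constants $C_\delta$ and $c$ do not depend on $n$ or the $N_i$.*

The estimator is (4) with
$$
\widehat\mu=P\,\frac{\sum_{i>r+1}y_i}{n-r-1}+(I-P)\,\frac{\sum_{i\ge r+1}N_iy_i}{\bar N_{r+1}}, \tag{5}
$$
where $P$ projects onto $\operatorname{span}(y_1,\dots,y_{r+1})$. It weights fields equally on this span and observations equally on its complement.

## 3 Model selection

Let $n\ge3$ and $\ell=\lceil\log n\rceil$. Split the fields into three subsamples according to $i$ modulo 3. Each step below is computed from one subsample, relabeled in order.

**Step 1.** On the first subsample, compute $\widehat g_{\boldsymbol m,b'}$ for all $\boldsymbol m\in\{1,2,4,\dots,2^{\ell^2}\}^d$ and all $b'\in\{1+a/\ell:a=0,\dots,\ell^2\}$. Clip these functions to $[-1,1]$ and call them $f_1,\dots,f_J$, where $J=(\ell^2+1)^{d+1}$.

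**Step 2.** On the second subsample, take $S=\operatorname{span}(1,f_1,\dots,f_J)$ and $D=\dim S$. Let $\widehat Af$ be the average of $f\phi$ over the design points. For $u=1,\dots,\ell$, let $b_u$ be the smallest $b'\ge1$ with $U(D,b')\le e^u/n$, and $b_u=1$ if there is none. The minimum is attained because $U(D,\cdot)$ is right-continuous. Let $h_u$ minimize $|\widehat\mu_{S,b_u}-\widehat Af|$ over $f\in\{f_1,\dots,f_J\}$.

**Step 3.** Form the list of all $f_j$, with weight $x_f=\log(2J)$, and all $h_u$, with weight $x_f=u+1$. Thus $\sum_fe^{-x_f}\le1$. With $\tau(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2)$, set
$$
L(f,f')=\sum_i\tau\Big(\frac{\{Y_{i,1}-f(T_{i,1})\}^2-\{Y_{i,1}-f'(T_{i,1})\}^2}{48}\Big),
$$
the sum being over the third subsample. Let $\widetilde g$ minimize $x_f+\max_{f'}\{L(f,f')-x_{f'}\}$ over the list.

Step 3 is a robust hold-out in the manner of [1, 2]. Applied to the $f_j$ alone, it would cost $(\log\log n)/n$. Step 2 removes this cost.

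**Theorem 4.** *The estimator $\widetilde g$ does not depend on $\boldsymbol\alpha$, $b$ or $K$. For every $\boldsymbol\alpha\in(0,\infty)^d$ and $b>1$,*
$$
\sup_{\mathcal G(\boldsymbol\alpha)\times\mathcal P_b}\mathbb E\|\widetilde g-g\|^2\lesssim F_b+G_b.
$$

## 4 Illustrations

If all $N_i$ are equal and $b>1$, then $F_b$, $R_b$ and $G_1$ are all of order $N^{-\gamma}+n^{-1}$. The distinctions above are therefore invisible in balanced designs.

Suppose instead that $1\le n_1\le n/2$ fields are each observed at $N_1\ge n^{1/\gamma}$ points, and all the others at one point. Then $W(M)\asymp n+n_1(M\wedge N_1)$, and substitution gives the following rates. The last column takes $d=2$, $\boldsymbol\alpha=(1,1)$, $b=3$ and $n_1\asymp n^{1/5}$.

| Quantity | Order | Example |
|---|---|---|
| Upper bound of [5] | $n_1^{-1}$ | $n^{-1/5}$ |
| Best linear estimator | $n^{-\gamma}\wedge n_1^{-1}$ | $n^{-1/2}$ |
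| Minimax risk | $n^{-\gamma}\wedge\{n_1^{-b}+n^{-1}(n/n_1)^{1/b}\}$ | $n^{-3/5}$ |
| Minimax risk, known covariance | $n^{-\gamma}\wedge n^{-1}(n/n_1)^{1/b}$ | $n^{-11/15}$ |
| Lower bound of [5] | $n^{-1}$ | $n^{-1}$ |

A linear estimator achieves only the rate of the better of the two groups used alone. The optimal estimator can do polynomially better than both.

For Gaussian fields of rank $r$ the transition is abrupt. By Theorem 3, the rate is $n^{-\gamma}$ when $n_1\le r$ and $n^{-1}$ as soon as $n_1=r+1$. Linear estimators need $n_1\asymp n$ to reach risk of order $n^{-1}$.

## 5 Proofs

### 5.1 Proofs of the upper bounds

In this subsection, constants are uniform for $b$ in bounded subsets of $[1,\infty)$. Write
$$
y_i=\mu+AX_i+e_i,\qquad\mathbb E(e_i\mid X_i)=0,\qquad\Gamma=\operatorname{Cov}(AX).
$$
Bessel's inequality gives $|Af|\le\rho_1\|f\|$, so $\operatorname{tr}\Gamma\le\rho_1^2$. The summands of $y_i$ are i.i.d. given $X_i$, and $\mathbb E(Y_{i,j}^2\mid T_{i,j})\le3$. Hence
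$$
\operatorname{Cov}(y_i)=\Gamma+\operatorname{Cov}(e_i),\qquad\operatorname{Cov}(e_i)\preceq3\rho_1I/N_i. \tag{6}
$$

**Lemma 1.** *Under Assumptions 1 and 2($b$), $\mathbb E\operatorname{tr}\{(I-P_q)\Gamma\}\lesssim(q+1)^{1-b}$ for $0\le q\le k$.*

*Proof.* Let $c$ be the constant of Theorem 5 for $K'=8K$. If $cq<1$, the bound $\operatorname{tr}\Gamma\le\rho_1^2$ suffices. Otherwise put $u=\lfloor cq\rfloor\asymp q$.

Let $p$ be the number of indices $j<u$ with $\lambda_j>0$, and write
$$
X=\sum_{j\le p}\sqrt{\lambda_j}\,\xi_j\chi_j+X',\qquad\xi_j=\lambda_j^{-1/2}\langle X,\chi_j\rangle,\qquad\mathbb E\|X'\|^2\le u^{1-b}.
$$
The vector $\eta=(1,\xi_1,\dots,\xi_p)^\top$ has dimension at most $cq$. It satisfies $\mathbb E\eta\eta^\top=I$ and $\mathbb E(v^\top\eta)^4\le8K|v|^4$. With $B=[\mu,\sqrt{\lambda_1}A\chi_1,\dots,\sqrt{\lambda_p}A\chi_p]$, we have
$$
y_i=B\eta_i+z_i,\qquad z_i=AX_i'+e_i,\qquad\mathbb Ez_i\eta_i^\top=0.
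$$

Let $\zeta$ be a coordinate of $\eta_i$. Cauchy–Schwarz and Assumption 2(ii) give $\mathbb E\zeta^2\|X_i'\|^2\le Ku^{1-b}$ and $\mathbb E\zeta^2X_i^2(t)\le K$. Moreover,
$$
\mathbb E(|e_i|^2\mid X_i)\le N_i^{-1}\int(3+2X_i^2)|\phi|^2\rho,\qquad\int|\phi|^2=D.
$$
Summing over the coordinates and using (2), we obtain, for $i\le2q$,
$$
\mathbb E|z_i|^2|\eta_i|^2\lesssim u\,(u^{1-b}+D/N_{2q})\lesssim q^{2-b}.
$$

In what follows, sums run over $i=2,4,\dots,2q$. Let $H=q^{-1}\sum\eta_i\eta_i^\top$ and $\Omega=\{H\succeq I/2\}$. On $\Omega$, put $\widehat B=q^{-1}\sum y_i\eta_i^\top H^{-1}$. Then $\widehat B-B=q^{-1}\sum z_i\eta_i^\top H^{-1}$. The matrices $z_i\eta_i^\top$ are independent and centered, so
$$
\mathbb E\|\widehat B-B\|_F^2\mathbf 1_\Omega\le4q^{-2}\sum\mathbb E|z_i|^2|\eta_i|^2\lesssim q^{1-b}.
$$
The columns of $\widehat B$ lie in the range of $P_q$. Thus, on $\Omega$,
$$
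\operatorname{tr}\{(I-P_q)\Gamma\}\le\|(I-P_q)B\|_F^2+\mathbb E|AX'|^2\le\|\widehat B-B\|_F^2+\rho_1^2u^{1-b}.
$$
By Theorem 5, $\Omega^c$ contributes at most $2\rho_1^2e^{-cq}\lesssim q^{1-b}$. □

*Proof of Proposition 1.* Since the $N_i$ are ordered, the denominator of $\bar y(M)$ is at least $W(M)/2$. For a fixed orthogonal projector $Q$, (6) gives
$$
\mathbb E|Q(\bar y(M)-\mu)|^2\le2\,\frac{M\operatorname{tr}(Q\Gamma)+3\rho_1\operatorname{rank}Q}{W(M)}. \tag{7}
$$
Taking $Q=I$ and $M=D$ proves the first claim.

The projectors in (3) are mutually orthogonal and sum to $I$. We apply (7) to each, conditionally on the fields of even index. By Lemma 1, the last one contributes at most a constant times $D/W(D(k+1)^{b-1})$.

Group the others into blocks $2^v\le q<2^{v+1}$, $q\le k$. Each has rank at most one, and their sum over a block is dominated by $I-P_{2^v-1}$. By Lemma 1, a block contributes at most a constant times
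$$
\frac{2^{vb}\,2^{v(1-b)}+2^v}{W(2^{vb})}\le4\sum_{2^{v-1}<j\le2^v}\frac1{W(j^b)}.
$$
Summing over $2^v\le k$ concludes the proof. □

**Lemma 2.**

*(a) If $D\le(3F_b)^{-1/(2s)}$, then $\sum_{j\le D}1/W(j^b)\le2F_b$.*

*(b) If $D\le(3R_b)^{-1/(2s)}$, then $U(D,b)\lesssim R_b$.*

*(c) If $D\le G_1^{-1/(2s)}$, then $D/W(D)\le G_1$.*

*Proof.* (a) The terms of $F_b$ decrease. So, for $j\le D$,
$$
\frac j{j^{1+2s}+W(j^b)}\le F_b\le\frac{j^{-2s}}3.
$$
Hence $W(j^b)\ge j^{1+2s}$, and the claim follows term by term.

(b) Part (a) bounds the sum in $U$. Put $M=D(k+1)^{b-1}$. If $k=D$, then $M\ge D^b$, and (a) also bounds $D/W(M)$.

If $k<D$, the maximality of $k$ gives $N_i\le M$ for all $i\ge2k+2$. Let $\kappa$ attain the minimum in $G_b$. If $N_\kappa\le M$, then
$$
W(M)\ge\bar N_\kappa\ge G_b^{-1-1/(2s)}\ge D/G_b.
$$
If $N_\kappa>M$, then $\kappa\le2k+1$, and
$$
W(M)\ge\kappa M\ge2^{1-b}D\kappa^b\ge2^{1-b}D/G_b.
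$$

(c) Let $\kappa$ attain the minimum in $G_1$. Either $W(D)\ge\bar N_\kappa$ or $W(D)\ge\kappa D$, and both bounds are at least $D/G_1$. □

**Lemma 3.** *Let $N^{-\gamma}\le R\le1/3$. Let $m_l$ be the largest power of two not exceeding $(3R)^{-1/(2\alpha_l)}$, and let $S=S_{\boldsymbol m}$. Then $D\le(3R)^{-1/(2s)}$. For $g\in\mathcal G(\boldsymbol\alpha)$ and any $\widehat\mu$, the estimator (4) satisfies*
$$
\|\widehat g-g\|^2\lesssim|\widehat\mu-\mu|^2+Z,\qquad\text{where }Z\ge0\text{ and }\mathbb EZ\lesssim R.
$$

*Proof.* The bound on $D$ follows from the definition of $s$. It implies $D/N\le N^{-\gamma}\le R$.

Let $\Psi=\mathbb E\widehat\Psi\succeq\rho_0I$ and $\theta^*=\Psi^{-1}\mu$. Then $g^*=\phi^\top\theta^*$ is the $\mathbb L^2(\rho)$-projection of $g$ on $S$, so
$$
\|g^*-g\|^2\le(\rho_1/\rho_0)\sum_lm_l^{-2\alpha_l}\lesssim R.
$$
On $\Lambda$,
$$
\|\widehat g-g^*\|\le(2/\rho_0)\big(|\widehat\mu-\mu|+|(\widehat\Psi-\Psi)\theta^*|\big).
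$$
Since $|\phi|^2\le2^dD$ and $\int(g^*)^2\rho\le1$, we have $\mathbb E|(\widehat\Psi-\Psi)\theta^*|^2\le2^dD/N$. On $\Lambda^c$ the loss is at most one, and Theorem 6 gives $\mathbb P(\Lambda^c)\le D\exp(-\rho_0N^\gamma/2^{d+3})\lesssim D/N$. □

If a target rate $R$ exceeds $1/3$, the zero estimator attains it. We may therefore assume $R\le1/3$ whenever Lemma 3 is used.

*Proof of the upper bounds in Theorems 1 and 2.* For Theorem 1, use Lemma 3 with $R=G_1$ and $\widehat\mu=\bar y(D)$, then Proposition 1 and Lemma 2(c). This estimator is linear.

For Theorem 2, use $R=R_b$, $\widehat\mu=\widehat\mu_{S,b}$, Proposition 1 and Lemma 2(b). This upper bound is valid for all $b\ge1$.

Suppose finally that the covariance and $\rho$ are known. In (3), take $k=D$ and let $P_q$ project onto $\operatorname{span}(A\chi_1,\dots,A\chi_q)$. The conclusion of Lemma 1 then follows directly from Assumption 2(i). The proof of Proposition 1 gives $\mathbb E|\widehat\mu-\mu|^2\lesssim\sum_{j\le D}1/W(j^b)$. Since $W\le N$, we have $F_b\gtrsim N^{-\gamma}$. Lemma 2(a) and Lemma 3, with $R=F_b+N^{-\gamma}$, conclude the proof. □

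*Proof of the upper bound in Theorem 3.* Choose $S$ by Lemma 3, so that $D/\bar N_{r+1}\le R$. Adding zero loadings if necessary, write $y_i=B\eta_i+e_i$, where $\eta_i=(1,\xi_i^\top)^\top$, $\xi_i\sim\mathcal N(0,I_r)$, and the first column of $B$ is $\mu$.

The matrix $H=[\eta_1,\dots,\eta_{r+1}]$ is almost surely invertible, and its law depends only on $r$. Since $(I-P)y_i=0$ for $i\le r+1$,
$$
\Delta:=|(I-P)\mu|^2+\operatorname{tr}\{(I-P)\Gamma\}=\|(I-P)B\|_F^2\le\|H^{-1}\|_{\rm op}^2\sum_{i\le r+1}|e_i|^2.
$$
By (6), $N_{r+1}\Delta/D$ is bounded in probability, uniformly over the model and the $N_i$. For the estimator (5),
$$
(I-P)(\widehat\mu-\mu)=\bar N_{r+1}^{-1}(I-P)\Big\{-N_{r+1}\mu+\sum_{i>r+1}N_i(y_i-\mu)\Big\}.
$$
Using (6) again, we get
$$
\mathbb E\big(|\widehat\mu-\mu|^2\mid y_1,\dots,y_{r+1}\big)\lesssim\frac1n+\frac{N_{r+1}\Delta+D}{\bar N_{r+1}}.
$$
Markov's inequality and Lemma 3 give the result. □

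### 5.2 Proofs of the lower bounds

We take $\rho\equiv1$, $\sigma_\varepsilon\equiv1$ and standard Gaussian errors. Section 6.1 provides an orthonormal system $(\psi_j)_{j\ge1}$ and a constant $\Phi\ge1$ such that
$$
\sum_{j\le D}|\psi_j|\le\Phi\sqrt D,\qquad\operatorname{Leb}(\operatorname{supp}\psi_j)\le\frac\Phi j,\qquad\Big\|\sum_j\theta_j\psi_j\Big\|_{\boldsymbol\alpha}^2\le\Phi^2\sum_jj^{2s}\theta_j^2. \tag{8}
$$

**Lemma 4.** *For $b\ge1$, there are integers $D\ge1$ and $1\le k\le n$ such that*
$$
\frac D{D^{1+2s}+k^bD+\bar N_{k+1}}\gtrsim G_b.
$$

*Proof.* Put $\epsilon=G_b/2\le1$, and let $k\le n$ be the largest integer with $k^{-b}\ge\epsilon$. Either $k=n$ or $\bar N_{k+1}^{-\gamma}\ge\epsilon$. In both cases $\bar N_{k+1}\le\epsilon^{-1-1/(2s)}$. For $D=\lceil\epsilon^{-1/(2s)}\rceil$, each term of the denominator is $\lesssim D/\epsilon$. □

*Proof of the lower bounds in Theorem 1.* Take $D,k$ from Lemma 4 with $b=1$. For $\omega\in\{-1,1\}^D$, set
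$$
g_\omega=t\sum_{D<j\le2D}\omega_j\psi_j,\qquad t^2=\frac p{2\Phi^2D},\qquad p=\min\Big\{(2D)^{-2s},\frac D{2\Phi W(D)}\Big\}.
$$
By (8), $g_\omega\in\mathcal G(\boldsymbol\alpha)$ and $\|g_\omega\|_\infty^2\le p$. With i.i.d. Bernoulli($p$) variables $\beta_i$, let $X_i=(\beta_i/p-1)g_\omega$. These fields are centered, of rank one, and of variance at most one. The observations are
$$
Y_{i,j}=\beta_ig_\omega(T_{i,j})/p+\varepsilon_{i,j}.
$$

Couple two experiments that differ in a single sign $\omega_j$ by using the same design, errors and $\beta_i$. The data coincide unless a field with $\beta_i=1$ has a design point in $\operatorname{supp}\psi_j$. This event has probability at most
$$
p\sum_i\min(1,\Phi N_i/D)\le p\,\Phi W(D)/D\le1/2.
$$
Assouad's lemma [15, Theorem 2.12] bounds the minimax risk below by a constant times $Dt^2\asymp p$. As $W(D)\le kD+\bar N_{k+1}$, Lemma 4 gives $p\gtrsim G_1$.

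Given the design, the risk of a linear estimator depends only on the first two moments of the observations. It is therefore unchanged if $X$ is replaced by the Gaussian field with the same covariance. That field has rank one and belongs to every $\mathcal P_b$. □

*Proof of the lower bounds in Theorem 2.* Let $\pi_t$ denote the prior on $[-t,t]$ defined in Theorem 7.

**The term $F_b$.** Let $D=\lceil(sF_b)^{-1/(2s)}\rceil$. The terms $j>D$ contribute at most $D^{-2s}/(2s)\le F_b/2$ to $F_b$, and $D^{2s}F_b\lesssim1$. For a small constant $c\in(0,1]$, take
$$
X=\sqrt c\sum_{j\le D}j^{-b/2}\xi_j\psi_j,\qquad g=\sum_{j\le D}\theta_j\psi_j,\qquad\theta_j\sim\pi_{t_j},\qquad t_j^2=\frac c{j^{1+2s}+W(j^b)},
$$
where the $\xi_j$ are standard Gaussian and all variables are independent.

Summing (8) over dyadic blocks gives $\sup_t\mathbb EX^2(t)\lesssim c$, because $b>1$, and $\|g\|_\infty\lesssim\sqrt c$. Also $\|g\|_{\boldsymbol\alpha}^2\le c\Phi^2D^{2s}F_b\lesssim c$ and $\sum_{j\ge k}\lambda_j\lesssim ck^{1-b}$. All the constraints therefore hold for $c$ small enough.

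Fix $j$, and let $v$ be the vector of values of $\psi_j$ at the design points of field $i$. Given the design, the observations of this field have covariance $\Sigma_i\succeq I+cj^{-b}vv^\top$. Their Fisher information for $\theta_j$ is
$$
\mathbb E\,v^\top\Sigma_i^{-1}v\le\mathbb E\min(|v|^2,j^b/c)\le(N_i\wedge j^b)/c.
$$
Theorem 7 gives $\mathbb E(\widehat\theta_j-\theta_j)^2\gtrsim\{j^{1+2s}+W(j^b)\}^{-1}$. Summing over $j\le D$ proves the bound $F_b$. The covariance was fixed, so this bound also holds when it is known.

**The term $G_b$.** We now put a prior on the covariance as well. For integers $D,r\ge1$, set
$$
g=\sum_{j\le D}\theta_j\psi_j,\qquad X_i=\sum_{q\le r}\xi_{i,q}\sum_{j\le D}a_{j,q}\psi_j,\qquad\xi_i\sim\mathcal N(0,I_r).
$$
Take independent priors $\theta_j\sim\pi_t$ and $a_{j,q}\sim\pi_\delta$, independent of the $\xi_i$, with
$$
t^{-2}=\Phi^2D^{1+2s},\qquad\delta^{-2}=\Phi^2Dr^b.
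$$
By (8), $g\in\mathcal G(\boldsymbol\alpha)$. For every value of the $a_{j,q}$, the field is Gaussian of rank at most $r$, with pointwise variance at most $r^{1-b}$. It therefore satisfies Assumption 2($b$).

Reveal the scores $\xi=(\xi_1,\dots,\xi_n)$ to the statistician and condition on them. The model is then a Gaussian linear regression in $(\theta,a)$. Let $w\in\mathbb R^r$ be any function of $\xi$. Apply Theorem 7 in the direction with component $1$ along $\theta_j$, components $-w_q$ along the $a_{j,q}$, and zero elsewhere. This direction moves $g+X_i$ by $(1-\xi_i^\top w)\psi_j$. Summing over $j\le D$, we get
$$
\mathbb E\big(\|\widehat g-g\|^2\mid\xi\big)\ge\frac D{\sum_iN_i(1-\xi_i^\top w)^2+\pi^2\Phi^2\big(D^{1+2s}+Dr^b|w|^2\big)}. \tag{9}
$$

We choose $w$ so that the $k$ best observed fields do not move at all. Take $D,k$ from Lemma 4 and $r=2k+2$. Let $\Xi$ be the $k\times r$ matrix with rows $\xi_1^\top,\dots,\xi_k^\top$, and put $w=\Xi^\top(\Xi\Xi^\top)^{-1}\mathbf 1$. Then $\xi_i^\top w=1$ for $i\le k$. The mean of an inverse Wishart matrix gives
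$$
\mathbb E|w|^2=\frac k{r-k-1}\le1.
$$
For $i>k$, independence gives $\mathbb E(1-\xi_i^\top w)^2\le2$. The denominator of (9) thus has expectation $\lesssim\bar N_{k+1}+D^{1+2s}+Dk^b$. Jensen's inequality and Lemma 4 prove the bound $G_b$. □

*Proof of the lower bound in Theorem 3.* Use (9) with $b=1$, the given $r$, and $D=\lceil\bar N_{r+1}^{1/(2s+1)}\rceil$. Let $w$ solve $\xi_i^\top w=1$ for $i\le r$. Its law depends only on $r$, and it is independent of the other scores. By Markov's inequality given $w$, there is a constant $C_r$ such that, with probability at least $1/2$,
$$
|w|^2\le C_r\qquad\text{and}\qquad\sum_iN_i(1-\xi_i^\top w)^2\le C_r\bar N_{r+1}.
$$
The Bayes risk of every estimator is therefore $\gtrsim D^{-2s}\asymp\bar N_{r+1}^{-\gamma}$.

The prior on $g$ is supported by a closed convex set of squared diameter at most $4D^{-2s}$. Projecting an estimator onto this set cannot increase its loss. The projected loss is at most $4D^{-2s}$ and has mean $\gtrsim D^{-2s}$. It therefore exceeds $cD^{-2s}$ with probability at least $c$, for some $c>0$.

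The same argument applies to the construction for $F_b$ with $D=1$ and $b=2$. There the field has rank one, and both the Bayes lower bound and the squared diameter are of order $1/n$. Taking the larger of the two bounds concludes the proof. □

### 5.3 Proofs for model selection

Primes on $N$, $W$, $U$, $F$, $G$ and $R$ refer to a subsample.

**Lemma 5.** *Each of the three subsamples satisfies $R_b'\lesssim R_b$, uniformly for $b$ in bounded subsets of $[1,\infty)$.*

*Proof.* Each subsample has $N_i'\ge N_{3i}$ for $i\le n/3$. Let $\kappa$ attain the minimum in $G_b$. If $\kappa\le2$, then $R_b\ge2^{-b}$, while $R_b'\lesssim1$.

Otherwise, $k=\lfloor\kappa/3\rfloor$ satisfies $k\ge\kappa/5$ and $\bar N_k'\ge\bar N_\kappa/3$. Hence $G_b'\lesssim G_b$. Distinguishing the cases $N_3\ge M$ and $N_3<M$, we also find
$$
W'(M)\ge\tfrac13\sum_{i\ge3}(N_i\wedge M)\ge\tfrac19\min\{W(M),\bar N_3\}.
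$$
Therefore
$$
F_b'\lesssim F_b+\sum_j(j^{1+2s}+\bar N_3)^{-1}\lesssim F_b+\bar N_3^{-\gamma}\le R_b.\qquad\square
$$

**Lemma 6.** *Let $n_3$ be the size of the third subsample, and $d_f=\int(f-g)^2\rho$. Given the first two subsamples,*
$$
\mathbb Ed_{\widetilde g}\le\min_f\{6d_f+192\,x_f/n_3\}.
$$

*Proof.* The variable $\zeta=\{Y-f(T)\}^2-\{Y-f'(T)\}^2$ has mean $d_f-d_{f'}$. Since $\operatorname{Var}(Y\mid T)\le2$ and $f,f',g$ are bounded by one,
$$
\mathbb E\zeta^2\le24\int(f-f')^2\rho\le48(d_f+d_{f'}).
$$
From $e^{\tau(x)}\le1+x+x^2/2$, we obtain $\mathbb Ee^{L(f,f')}\le\exp\{n_3(3d_f-d_{f'})/96\}$.

Fix $f$, and put $Z=\max_{f'}\{L(f,f')-x_{f'}+n_3d_{f'}/96\}$. Then $\mathbb EZ\le\log\mathbb Ee^Z\le n_3d_f/32$. The criterion at $f$ is at most $x_f+Z$. Since $L$ is antisymmetric, the criterion at $\widetilde g$ is at least
$$
x_{\widetilde g}-L(f,\widetilde g)-x_f\ge n_3d_{\widetilde g}/96-Z-x_f.
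$$
Comparing the two values and taking expectations gives the result. □

*Proof of Theorem 4.* The loss is at most $4$ and $R_b\ge1/(n+1)$, so we may assume that $n$ is large.

Let $b^-$ be the grid point in $(b-1/\ell,b]$. Since $k^{1/\ell}\le e$ for $k\le n$, we have $G_{b^-}\le eG_b$. For $j\le n^{1/(2s)}$, we have $W(j^{b^-})\ge e^{-1/(2s)}W(j^b)$, and the remaining terms of $F_{b^-}$ sum to $O(1/n)$. Thus $R_{b^-}\lesssim R_b$.

The multi-index prescribed by Lemma 3 for $R'_{b^-}$ has $m_l\le n^{1/(2\alpha_l)}$, so it is used in Step 1. Clipping cannot increase the loss. The upper bound of Theorem 2 and Lemma 5 yield
$$
\mathbb E\min_j\|f_j-g\|^2\lesssim R_b. \tag{10}
$$
If $R_b>n^{-1/2}$, then $\log(2J)/n\lesssim R_b$, and Lemma 6 concludes the proof.

Suppose now that $R_b\le n^{-1/2}$. In Step 2, $D\le J+1\le(3R_b')^{-1/(2s)}$ for large $n$. Lemmas 2(b) and 5 give $U'(D,b)\le CR_b$ for a constant $C$. Let $u\ge1$ be the smallest integer with $e^u/n\ge CR_b$. Then $u\le\ell$, $e^u/n\lesssim R_b$ and $b_u\le b$. In particular, Assumption 2($b_u$) holds. Conditionally on the first subsample, Proposition 1 gives
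$$
\mathbb E|\widehat\mu_{S,b_u}-\mu|^2\lesssim U'(D,b_u)\le e^u/n\lesssim R_b.
$$

Let $V=\max_j|(\widehat A-A)f_j|$. Since $J$ is polylogarithmic in $n$ and $N'\ge\lfloor n/3\rfloor$,
$$
\mathbb EV^2\le\rho_1J(J+1)/N'\lesssim(N')^{-\gamma}\lesssim R_b.
$$
For each $j$, we have $h_u-f_j\in S$. The definition of $h_u$ then gives
$$
\rho_0\|h_u-f_j\|\le|A(h_u-f_j)|\le2|\widehat\mu_{S,b_u}-\mu|+2\rho_1\|f_j-g\|+4V.
$$
Together with (10), this shows that $\mathbb E\|h_u-g\|^2\lesssim R_b$. Finally $(u+1)/n\le e^u/n\lesssim R_b$, and Lemma 6 applies. □

## 6 Appendix

### 6.1 A localized orthonormal system

Let $(V_j)_{j\ge0}$, with $\dim V_j=2^j$, be a periodized Daubechies multiresolution of regularity larger than $\max_l\alpha_l$. Let $Q_j$ project onto $V_j\ominus V_{j-1}$, with $V_{-1}=\{0\}$. In one variable, the squared Sobolev norm of order $\alpha_l$ is equivalent to $\sum_j4^{j\alpha_l}\|Q_jf\|^2$; see [11].

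Set $\mathbf V_v=\bigotimes_lV_{\lfloor vs/\alpha_l\rfloor}$, so that $\dim\mathbf V_v\asymp2^v$. Each $\mathbf V_v\ominus\mathbf V_{v-1}$ has an orthonormal basis of tensor products of wavelets and scaling functions. These have uniform norm $\lesssim2^{v/2}$, and their supports have measure $\lesssim2^{-v}$ and bounded overlap. Enumerating them by increasing $v$ gives the first two properties in (8).

For the third, write $f=\sum_vf_v$ along these spaces. The operator $Q_j$ acting on the $l$-th variable commutes with this decomposition, and it annihilates $f_v$ when $j>vs/\alpha_l$. Hence $\|f\|_{\boldsymbol\alpha}^2\lesssim\sum_v4^{vs}\|f_v\|^2$, as required.

### 6.2 Classical inequalities

**Theorem 5** (a case of [12, Theorem 1.1]). *For each $K'$ there is $c\in(0,1]$ with the following property. Let $\eta_1,\dots,\eta_q$ be i.i.d. vectors of dimension at most $cq$, with $\mathbb E\eta_1\eta_1^\top=I$ and $\mathbb E(v^\top\eta_1)^4\le K'|v|^4$ for all $v$. Then $q^{-1}\sum_i\eta_i\eta_i^\top\succeq I/2$ with probability at least $1-2e^{-cq}$.*

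**Theorem 6** (a case of [14, Theorem 1.1]). *Let $M_i$ be independent $D\times D$ matrices with $0\preceq M_i\preceq aI$ and $\sum_i\mathbb EM_i\succeq mI$. Then $\sum_iM_i\succeq mI/2$ with probability at least $1-De^{-m/(8a)}$.*

**Theorem 7** (van Trees inequality [7]). *Consider a Gaussian linear model, with possibly random design, parameter $\vartheta$ and Fisher information matrix $\mathcal I$. Give the coordinates $\vartheta_a$ independent priors $\pi_{t_a}$, where $\pi_t$ has density $t^{-1}\cos^2(\pi x/(2t))$ on $[-t,t]$. For every estimator of a coordinate $\vartheta_{a_0}$ and every vector $v$ with $v_{a_0}=1$,*
$$
\mathbb E(\widehat\vartheta_{a_0}-\vartheta_{a_0})^2\ge\Big(v^\top\mathcal Iv+\pi^2\sum_av_a^2/t_a^2\Big)^{-1}.
$$

## References

[1] J.-Y. Audibert and O. Catoni. Robust linear least squares regression. *Ann. Statist.*, 39:2766–2794, 2011.

[2] Y. Baraud, L. Birgé, and M. Sart. A new method for estimation and model selection: ρ-estimation. *Invent. Math.*, 207:425–517, 2017.

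[3] T. T. Cai, A. Chakraborty, and L. Vuursteen. Optimal federated learning for functional mean estimation under heterogeneous privacy constraints. arXiv:2412.18992, 2024.

[4] T. T. Cai and M. Yuan. Optimal estimation of the mean function based on discretely sampled functional data: phase transition. *Ann. Statist.*, 39:2330–2355, 2011.

[5] F. Comte, C. Duval, O. Kassi, and V. Patilea. Model selection for optimal estimation of the mean function of random fields. Preprint hal-05705767, 2026.

[6] R. Everson and L. Sirovich. Karhunen–Loève procedure for gappy data. *J. Opt. Soc. Amer. A*, 12:1657–1664, 1995.

[7] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79, 1995.

[8] N. Gupta and B. K. Sriperumbudur. Minimax optimal estimation of mean and covariance functions with spectral regularization. arXiv:2603.18311, 2026.

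[9] N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Rev.*, 53:217–288, 2011.

[10] O. Kassi and V. Patilea. Optimal inference for the mean of random functions. arXiv:2504.11025, 2025.

[11] Y. Meyer. *Wavelets and Operators*. Cambridge University Press, 1992.

[12] R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields*, 166:1175–1194, 2016.

[13] V. Patilea and M. Saidi. Optimal estimation and goodness-of-fit testing of the mean for sparse longitudinal functional data. arXiv:2609.19889, 2026.

[14] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12:389–434, 2012.

[15] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[16] M. Xu, R. Jin, and Z.-H. Zhou. CUR algorithm for partially observed matrices. In *Proceedings of the 32nd International Conference on Machine Learning*, 2015.

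[17] X. Zhang and J.-L. Wang. From sparse to dense functional data and beyond. *Ann. Statist.*, 44:2281–2321, 2016.

[18] X. Zhang and J.-L. Wang. Optimal weighting schemes for longitudinal and functional data. *Statist. Probab. Lett.*, 138:165–170, 2018.
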